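# Combining Independent Biometric Matchers with Small Relative Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A combination of biometric matchers can have an error rate far too small to be observed on its training set. We show that independence of the matchers can make such a combination learnable. Given $n$ genuine and $n$ impostor samples from $M$ independent matchers with arbitrary score distributions, a calibrated product rule has expected error at most $1+\varepsilon$ times that of the best monotone rule for a slightly degraded system. In that system a fraction $\eta=O(\sqrt M/(\varepsilon n))$ of each score distribution is moved to the wrong extreme. The bound has no additive term, and no algorithm can guarantee a smaller order of $\eta$ for all $n$. If the likelihood ratios are monotone and lie in $[1/B,B]$ for a fixed $B\ge3$, then $\Theta(M^{3/2})$ samples are sufficient, and in the worst case necessary, to come within a constant factor of the Bayes error, even when that error is exponentially small in $M$.

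## 1 Introduction

A verification system with $M$ matchers receives a vector of $M$ scores and decides whether it comes from a genuine user or an impostor. Matchers of different modalities are usually modeled as independent, and the error of their best combination can decrease exponentially with $M$. That combination is unknown and has to be learned from a limited number of people.

An error bound of the form "Bayes error plus $n^{-\alpha}$" says little here, because the second term dominates exactly when the combination is most useful. Tulyakov and Govindaraju [1] measured combination methods by their *relative added error*, the excess over the Bayes error divided by the Bayes error. They asked what is gained by knowing that the matchers are independent, and suggested that the gain might be larger with three or more matchers.

In this paper we answer that question in terms of relative error. The main result, Theorem 1, assumes only independence. It says that learning from $n$ samples is, up to a factor $1+\varepsilon$, no worse than using the best monotone rule when every score distribution is corrupted by mass of order $\sqrt M/(\varepsilon n)$. For fixed $M$ and $\varepsilon$ this is much smaller than $1/\sqrt n$, the accuracy to which the distributions themselves can be estimated. We also prove matching lower bounds, and show that without independence the required training size is at least of the order of the reciprocal of the Bayes error.

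## 2 Previous Work

Independence is the classical justification of the product rule [2], which performs well on biometric data [3]. It also underlies training on recombined, or chimeric, users [4]. The theorem of [1] shows that a product of two kernel density estimates has the one-dimensional rate of integrated squared error. This does not control the relative added error, which in the simulations of [1] grows from $0.02$ to $1.09$ as the classes become better separated.

Later work bounds the additive error of nonparametric naive Bayes rules [5] and of general hypothesis classes under product distributions [6, 7]. Such bounds become relative guarantees only when $n$ is at least a power of the reciprocal Bayes error. For binary experts, Berend and Kontorovich [8] give exponential bounds for learned weighted votes, which determine the optimal exponent only up to a constant factor. On finite alphabets, a mismatch of divergence $r$ can cost order $\sqrt r$ in the error exponent [9], or $n^{-1/2}$ when $r\approx1/n$. We obtain the optimal loss $n^{-2/3}$ per matcher on a nonparametric class, by using the randomness of the estimation error. We know of no earlier multiplicative bound of the form given in Theorem 1.

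Several of our ingredients are known. Calibration by the ROC convex hull is the pool-adjacent-violators method [10], and dummy extreme scores are used with it in speaker recognition [11]. Our degraded system is a version of Huber's least favorable pair [12]. Pessimistic shifts of empirical distributions appear in auction theory [13]. The first step of Section 3.2 is a margin argument in the spirit of [14], and Section 4 uses Blackwell's comparison of experiments [15]. The rate $n^{-2/3}$ is familiar as the squared error of isotonic regression [16]. The main new tool is the stochastic comparison in Lemma 1.

Let $P_j$ and $Q_j$ be the impostor and genuine score distributions of matcher $j$ on $\mathbb R$. Independence means that the joint distributions are $P=\prod_jP_j$ and $Q=\prod_jQ_j$. The training set consists of $n$ vectors from each, all independent. A *rule* is a Borel map $\varphi:[-\infty,\infty]^M\to\{0,1\}$, where $1$ means acceptance. It is *monotone* if it is nondecreasing in each score. For weights $a,b>0$, which absorb priors and costs, its error and the Bayes error are

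$$L(\varphi)=aP(\varphi=1)+bQ(\varphi=0),\qquad R^*=\int\min(a\,dP,\,b\,dQ).$$

**Definition 1.** *For $0<\eta<1$, obtain $P_j^\eta$ by moving the lowest mass $\eta$ of $P_j$ to $+\infty$, and $Q_j^\eta$ by moving the highest mass $\eta$ of $Q_j$ to $-\infty$. The degraded error $R_\eta$ is the infimum of the errors of monotone rules under $\prod_jP_j^\eta$ and $\prod_jQ_j^\eta$.*

An *upper set* is a subset of $[-\infty,\infty]$ that is closed upwards. It is *trivial* if it is empty or the whole line. For nontrivial upper sets,

$$P_j^\eta(A)=\min\{1,P_j(A)+\eta\},\qquad Q_j^\eta(A^c)=\min\{1,Q_j(A^c)+\eta\}.\tag1$$

Section 3 compares a learned rule with $R_\eta$, Section 4 compares $R_\eta$ with $R^*$, and Section 5 contains the lower bounds. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 Combining Independent Matchers with Calibrated Scores

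The algorithm has an integer parameter $k$ with $k_0\le k<n$. Put $\eta=k/n$ and $\gamma=K/k$. The constants $K=10^5$ and $k_0=10^8$ suffice, and we have not tried to optimize them. In particular $\gamma\le10^{-3}$.

1. For each matcher, replace the $k$ lowest impostor training scores by $+\infty$ and the $k$ highest genuine training scores by $-\infty$. Call the resulting empirical distributions $\tilde P_j,\tilde Q_j$.
2. Form the ROC polygon through the points $(\tilde P_j(A),\tilde Q_j(A))$, with $A$ an upper set, and take its least concave majorant. The vertices of the majorant divide the training scores into consecutive blocks. On each block let $Z_j$ be the logarithm of the corresponding slope. Extend $Z_j$ to all scores by any fixed monotone interpolation.
3. Let $U$ be a sum of $M$ independent Laplace variables with density $e^{-|x|/\gamma}/(2\gamma)$. The rule $\hat\varphi$ accepts $\mathbf x$ when $S(\mathbf x)+U>\tau$, where $S(\mathbf x)=\sum_jZ_j(x_j)$ and $\tau=\log(a/b)$.

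Training takes $O(Mn\log n)$ operations. The polygon begins horizontally and ends vertically, so all slopes of the majorant are finite and positive. Thus every block has positive mass under both distributions, $Z_j$ is nondecreasing, and $|Z_j|\le\log n$. By construction, for every $z$ and every upper set $A$,

$$\tilde Q_j(Z_j=z)=e^z\tilde P_j(Z_j=z),\qquad \tilde Q_j(A)\le\int_Ae^{Z_j}\,d\tilde P_j.\tag2$$

It follows that $Z_j(-\infty)\le0\le Z_j(+\infty)$, and that for every real $s$

$$\{Z_j>s\}\ \text{ maximizes }\ \tilde Q_j(A)-e^s\tilde P_j(A)\ \text{ over upper sets }A.\tag3$$

### 3.1 Deviations on Nested Intervals

In this subsection and the next we mostly consider one matcher and omit its index. Let $\hat P$ be the unmodified empirical impostor distribution, and let $D=P-\hat P$.

Fix a family $\mathcal F$ of intervals totally ordered by inclusion, and let $0<\delta\le1$, $x\ge0$. Suppose first that the sample size is Poisson with mean $n$, and let $N(F)$ count the sample points in $F$. Along $\mathcal F$, the processes $\exp\{\pm\delta N(F)-nP(F)(e^{\pm\delta}-1)\}$ are martingales with mean one. Since $e^{\pm\delta}-1\le\pm\delta+\delta^2$, the maximal inequality bounds the probability of each of the events

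$$\exists F\in\mathcal F:\quad \pm\big(N(F)-nP(F)\big)>\delta nP(F)+nx$$

by $e^{-n\delta x}$. One event is preserved by adding points and the other by deleting points. The Poisson sample size has median $n$, so fixing the size at $n$ at most doubles each bound. Hence

$$\Pr\Big(\sup_{F\in\mathcal F}\big(|D(F)|-\delta P(F)\big)>x\Big)\le4e^{-n\delta x}.\tag4$$

This already gives a statement about generic classifiers. Take $x=\eta$ for both classes of every matcher. With probability at least $1-8Me^{-\delta k}$, we have $(1-\delta)P_j\le\tilde P_j$ on upper sets and $(1-\delta)Q_j\le\tilde Q_j$ on their complements. Replacing one coordinate at a time gives

$$L(\varphi)\le(1-\delta)^{-M}\tilde L(\varphi)\quad\text{for all monotone }\varphi,\tag5$$

where $\tilde L$ is the error under $\prod\tilde P_j$ and $\prod\tilde Q_j$. This applies, for example, to a monotone neural network trained on all recombinations of the modified scores. To give a factor $1+\varepsilon$, however, the argument needs $k$ of order $(M/\varepsilon)\log(2M)$, and its failure probability enters the expected error additively. We now reduce $k$ to order $\sqrt M/\varepsilon$ and remove the additive term.

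### 3.2 Overfitting of a Single Matcher

Given the training set, let $X\sim P$ be a new impostor score and let $\tilde X\sim\tilde P$. We will show that, after Laplace noise of scale $\gamma$ is added, $Z(X)$ exceeds $Z(\tilde X)$ in distribution by a shift of only $O(\gamma^2)$.

Condition on the genuine sample, so that $\tilde Q$ is fixed. Write $A_s=\{Z>s\}$. Let $\iota(A)$ be $1$ for nontrivial upper sets and $0$ for trivial ones, and put

$$J(A)=P(A)+\eta\,\iota(A),\qquad \hat J(A)=\hat P(A)+\eta\,\iota(A).$$

By (1), $\hat J\ge\tilde P$ on upper sets. Equality holds on every $A_s$, since a nontrivial $A_s$ omits the lowest block and so has $\tilde P(A_s)<1$. By (3), $A_s$ therefore also maximizes $\tilde Q-e^s\hat J$.

Let $\pi(s)=E\,\iota(A_s)$, let $\mu$ be the law of $Z(\tilde X)$ averaged over the impostor sample, and let $\omega(s)=\mu((s-\gamma,s+\gamma])$. Since $D$ vanishes on trivial sets,

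$$\Delta(s):=\Pr(Z(X)>s)-\Pr(Z(\tilde X)>s)=E\big[(D(A_s)-\eta)\,\iota(A_s)\big]=E\,D(A_s)-\eta\pi(s).\tag6$$

We bound $\Delta$ pointwise and then average it. Put $\beta=1/400$.

**A bound at every level.** Fix $s$ and a nonrandom upper set $A^\circ$ maximizing $\tilde Q-e^sJ$. One exists because $\tilde Q$ has finite support. Define

$$y(A)=\hat J(A)-\hat J(A^\circ),\qquad d(A)=D(A)-D(A^\circ),$$

so that $J(A)-J(A^\circ)=y(A)+d(A)$. Let

$$Y=\sup_A\Big(|d(A)|-\tfrac\gamma4|P(A)-P(A^\circ)|\Big)\ge0.$$

The sets $A\setminus A^\circ$ and $A^\circ\setminus A$ form two nested families, so (4) gives $EY\le32/(n\gamma)=32\eta/K$. Using $|P(A)-P(A^\circ)|\le|y(A)|+|d(A)|+\eta$, we obtain

$$|d(A)|\le\tfrac\gamma3|y(A)|+W,\qquad W=(4Y+\gamma\eta)/3.\tag7$$

For any $s'$, the optimality of $A_{s'}$ and of $A^\circ$ gives

$$e^{s'}y(A_{s'})\le\tilde Q(A_{s'})-\tilde Q(A^\circ)\le e^s\big(y(A_{s'})+d(A_{s'})\big).$$

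Thus $(e^{s'-s}-1)\,y(A_{s'})\le d(A_{s'})$. Take $s'=s\pm\gamma$, and use (7) together with $|e^{\pm\gamma}-1|\ge3\gamma/4$. This yields

$$y(A_{s+\gamma})\le3W/\gamma,\qquad y(A_{s-\gamma})\ge-3W/\gamma.$$

Now $y(A_{s+\gamma})\le y(A_s)\le y(A_{s-\gamma})$, and the outer terms differ by $\Omega=\tilde P(s-\gamma<Z\le s+\gamma)$. Hence $|y(A_s)|\le\Omega+3W/\gamma$, and (7) gives $d(A_s)\le\gamma\Omega/3+2W$. We have $E\,D(A^\circ)=0$, $E\Omega=\omega(s)$, and $2EW\le\frac23(128/K+\gamma)\eta\le\beta\eta$. Therefore

$$\Delta(s)\le\gamma\omega(s)+\beta\eta-\eta\pi(s).\tag8$$

**Levels that are rarely reached.** The last term of (8) cancels $\beta\eta$ unless $\pi(s)$ is small. For $s\ge0$ we have $\pi(s)=\Pr(Z(+\infty)>s)$, and for $s<0$ we have $\pi(s)=\Pr(Z(-\infty)\le s)$. So there is a bounded interval $I=[z_-,z_+]$ containing $0$, possibly a single point, such that $\pi\ge1/4$ almost everywhere on $I$ and $\pi<1/4$ outside $I$.

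We claim that every nontrivial upper set $A$ satisfies

$$\tilde Q(A)\le e^{z_+}(P(A)+\eta),\qquad \tilde Q(A^c)\ge e^{z_-}(P(A^c)-\eta).\tag9$$

If either inequality fails, then $P(A^c)>\eta$, and for some $s$ just outside $I$ we have

$$\tilde Q(A)-e^sJ(A)>\max\{0,1-e^s\}.$$

The right side is the better of the values of the two trivial sets. A binomial variable with $n$ trials and success probability greater than $1/n$ is at least its mean with probability greater than $1/4$ [17]. Applying this to $n\hat P(A^c)$, we get $\hat J(A)\le J(A)$ with probability greater than $1/4$. On that event $A_s$ is nontrivial. This contradicts $\pi(s)<1/4$ and proves (9).

Let $s$ be at distance $u>0$ from $I$, and suppose that $A=A_s$ is nontrivial. Comparing it with the two trivial sets gives

$$\tilde Q(A)\ge e^s(\hat P(A)+\eta),\qquad \tilde Q(A^c)\le e^s(\hat P(A^c)-\eta).$$

- If $s=z_++u$, then (9) gives $P(A)+\eta\ge e^u(\hat P(A)+\eta)$. Hence $D(A)\ge u\eta$ and $D(A)\ge(1-e^{-u})P(A)$.
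- If $s=z_--u$, put $\lambda=\max\{\eta,P(A^c)-\eta\}\ge P(A^c)/2$. From (9), $\tilde Q(A^c)\ge\eta$ and $z_-\le0$ we get $\hat P(A^c)-\eta\ge e^u\lambda$. Hence $D(A)=\hat P(A^c)-P(A^c)\ge u\lambda$.

Put $v=\min\{u,1\}$. In both cases $D(A)\ge u\eta$, and $D(A)\ge vP(F)/2$ for $F=A$ or $F=A^c$. Consequently

$$Y_v:=\sup_{F\text{ a half-line}}\big(|D(F)|-\tfrac v4P(F)\big)\ge D(A)/2.$$

By (4), $\Pr(Y_v\ge x)\le8e^{-nvx/4}$. Only the event $\mathcal E_s=\{\iota(A_s)=1,\ D(A_s)>\eta\}$ contributes positively to (6). On this event $Y_v\ge x_0:=\eta\max\{u,1\}/2$, and $nvx_0/4=ku/8$. So $\Pr(\mathcal E_s)\le8e^{-ku/8}$, a bound that also holds trivially for $u=0$.

When $u\ge\gamma$ we have $4/(nv)\le4\eta/K\le x_0$, and thus

$$\Delta(s)\le2E[Y_v;\,Y_v\ge x_0]\le16\Big(x_0+\frac4{nv}\Big)e^{-ku/8}\le16\eta e^{-ku/16}\le\beta\eta e^{-2u/\gamma}.\tag{10}$$

We also need a bound that does not grow with $\eta$. For $D^*=\sup_A|D(A)|$, the Dvoretzky–Kiefer–Wolfowitz inequality [18] states that $\Pr(D^*>t)\le2e^{-2nt^2}$. It gives $\Pr(D^*>\eta+x)\le2e^{-4kx}$, and so $E(D^*-\eta)_+^2\le1/(4k^2)$. By the Cauchy–Schwarz inequality, for all $u\ge0$,

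$$\Delta(s)\le\frac1{2k}\sqrt{\Pr(\mathcal E_s)}\le\frac2ke^{-ku/16}\le\gamma e^{-2u/\gamma}.\tag{11}$$

**Averaging over levels.** Let $\xi$ be an independent Laplace variable of scale $\gamma$. Fix $t$, let $w$ be the density of $t-\xi$, and put $\bar w=\int w\,d\mu$. Then $w(s')\le e^{|s-s'|/\gamma}w(s)$, and

$$\Pr(Z(X)+\xi>t)-\Pr(Z(\tilde X)+\xi>t)=\int w(s)\Delta(s)\,ds.$$

Suppose first that $I$ has length at least $\gamma$. By (8) and (10), the function $\Delta-\gamma\omega$ is at most $-\eta/8$ almost everywhere on $I$, and at most $\beta\eta e^{2-2u/\gamma}$ outside $I$. Its integral against $w$ to the right of $I$ is at most

$$\beta\eta e^2\gamma\,w(z_+)\le\beta\eta e^3\int_Iw,$$

and the same bound holds to the left. Since $2\beta e^3<1/8$, its total integral is nonpositive. Hence

$$\int w\Delta\le\gamma\int w\omega\le2e\gamma^2\bar w.$$

Suppose next that $I$ is shorter than $\gamma$. Then $\pi(\pm\gamma)<1/4$, so with probability at least $1/2$ all values of $Z$ lie in $[-\gamma,\gamma]$. Thus $\bar w\ge w(0)/(2e)$. As $u\ge|s|-\gamma$, inequality (11) gives

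$$\int w\Delta\le\gamma e^2w(0)\int e^{-|s|/\gamma}ds\le4e^3\gamma^2\bar w.$$

In both cases $\int w\Delta\le4e^3\gamma^2\bar w$. Finally, adding $\theta=4e^4\gamma^2\le\gamma$ to $Z(\tilde X)+\xi$ increases its probability of exceeding $t$ by

$$\int\!\!\int_z^{z+\theta}w(s)\,ds\,d\mu(z)\ge\theta\bar w/e=4e^3\gamma^2\bar w.$$

This covers the difference for every $t$. We may now average over the genuine sample. Negating the scores and exchanging the classes replaces $Z$ by $-Z$ and gives the corresponding statement for genuine scores. We have obtained the following comparison.

**Lemma 1.** *Let $C_0=4e^4$, and let all laws include the randomness of the training set. If $X\sim P_j$ and $\tilde X\sim\tilde P_j$, then $Z_j(X)+\xi$ is stochastically at most $Z_j(\tilde X)+\xi+C_0\gamma^2$. If $X\sim Q_j$ and $\tilde X\sim\tilde Q_j$, then $Z_j(X)+\xi$ is stochastically at least $Z_j(\tilde X)+\xi-C_0\gamma^2$.*

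### 3.3 Error of the Combination

Now write $\tilde P=\prod\tilde P_j$ and $\tilde Q=\prod\tilde Q_j$, and let

$$\tilde R=\int\min(a,be^S)\,d\tilde P.$$

By (2), this is the error $\tilde L$ of the rule $S>\tau$ on the recombined training scores.

Different matchers have independent training and test scores, and stochastic order is preserved by independent sums. Let $G$ be the distribution function of $U$ and put $m=C_0M\gamma^2$. Lemma 1 and (2) give

$$E\,L(\hat\varphi)\le E\Big[a\int G(S-\tau+m)\,d\tilde P+b\int G(\tau-S+m)\,d\tilde Q\Big]=a\,E\int\Psi(S-\tau)\,d\tilde P,$$

where $\Psi(z)=G(z+m)+e^zG(m-z)$. For $z\ge0$, the symmetry of $U$ gives

$$\Psi(z)=1+G(z+m)-G(z-m)+(e^z-1)\Pr(U+m>z)\le1+2m\|G'\|_\infty+E(e^{U+m}-1)_+.$$

Put $x=\gamma\sqrt M$. The characteristic function of $U$ is $(1+\gamma^2t^2)^{-M}\le(1+x^2t^2)^{-1}$, so Fourier inversion gives $\|G'\|_\infty\le1/(2x)$. Also $Ee^{U+m}\ge1$ and $Ee^{2U}=(1-4\gamma^2)^{-M}\le e^{8x^2}$, so $E(e^{U+m}-1)^2\le e^{(8+2C_0)x^2}-1$. For $z\ge0$ we conclude that

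$$\Psi(z)\le1+C_0x+\sqrt{e^{(8+2C_0)x^2}-1}\le e^{C(x+x^2)}=:\kappa.$$

Since $\Psi(z)=e^z\Psi(-z)$, we have $\Psi(z)\le\kappa\min(1,e^z)$ for all $z$. Therefore $E\,L(\hat\varphi)\le\kappa E\tilde R$.

It remains to bound $E\tilde R$. Fix a monotone rule $\varphi$. By (2), the probability measure $e^{Z_j}\tilde P_j$ is stochastically at least $\tilde Q_j$. Thus $\tilde Q(\varphi=0)\ge\int_{\varphi=0}e^S\,d\tilde P$, which implies $\tilde R\le\tilde L(\varphi)$.

By independence, $E\tilde L(\varphi)$ is the error of $\varphi$ under the products of the mean measures $E\tilde P_j$ and $E\tilde Q_j$. By (1) and Jensen's inequality, $E\tilde P_j$ is stochastically at most $P_j^\eta$, and $E\tilde Q_j$ is stochastically at least $Q_j^\eta$. So $E\tilde L(\varphi)$ is at most the error of $\varphi$ in the degraded system. Taking the infimum over $\varphi$ completes the proof of our main result.

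**Theorem 1.** *For any $M$ independent matchers with arbitrary score distributions, any $a,b>0$ and any $k_0\le k<n$,*

$$E\,L(\hat\varphi)\le\kappa\,E\tilde R\le\kappa\,R_{k/n},\qquad \kappa=\exp\Big\{C\Big(\frac{\sqrt M}k+\frac M{k^2}\Big)\Big\}.$$

*In particular, there is an absolute constant $C_1$ such that, if $0<\varepsilon\le1$ and $k=\lceil C_1\sqrt M/\varepsilon\rceil<n$, then $E\,L(\hat\varphi)\le(1+\varepsilon)R_{k/n}$.*

The score $S$ does not depend on $a$ and $b$, so one score serves all operating points, including those with very low false accept rates.

The noise $U$ can be omitted at the price of doubling the added error. Indeed, $L(\varphi)-R^*$ is the integral of $|a\,dP-b\,dQ|$ over the set where $\varphi$ differs from a Bayes rule. At every point, $\hat\varphi$ agrees with the rule $S>\tau$ with probability at least $1/2$.

## 4 Matchers with Monotone Likelihood Ratios

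Assume now that each likelihood ratio $dQ_j/dP_j$, with values in $[0,\infty]$, is nondecreasing in the score. We compare $R_\eta$ with the Bayes error.

To a pair of finite measures $(P',Q')$ attach the function $H(t)=\int\min(t\,dP',dQ')$, $t>0$. In the Bayes error of a product of pairs, integrating out coordinate $j$ gives $bq\,H_j(ap/(bq))$, where $p,q$ are the densities of the other coordinates. The value is zero if $pq=0$. Hence the Bayes error does not decrease when a pair is replaced by one with a larger function $H$.

Let $H_j$ belong to $(P_j,Q_j)$. By monotonicity of the likelihood ratio, $H_j(t)$ is the minimum of $tP_j(A)+Q_j(A^c)$ over upper sets. Put

$$H_j^\eta(t)=\min\{t,\ 1,\ H_j(t)+\eta(1+t)\}.$$

Fix $\zeta>0$, and choose minimizing sets for all $t$ in a finite geometric grid of ratio $1+\zeta$ covering $[\eta,1/\eta]$. Quantize the score by these sets, keeping $\pm\infty$ as separate cells, and apply step 2 of the algorithm to the quantized pair $(P_j^\eta,Q_j^\eta)$. By (1)–(3), the two distributions of the resulting calibrated score have $H\le(1+\zeta)H_j^\eta$. Thresholding the sum of these scores is a monotone rule, and by (2) it attains the Bayes error of their product. Letting $\zeta\to0$, we see that $R_\eta$ is at most the Bayes error of any product of pairs whose functions dominate the $H_j^\eta$.

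We use this in two ways. First suppose that the likelihood ratios lie in $[1/B,B]$. For $t$ outside this interval, $H_j(t)=\min(t,1)$. For $t$ inside it, $H_j(t)\ge\max(1,t)/B\ge(1+t)/(2B)$. So $H_j^\eta\le(1+2B\eta)H_j$, and

$$R_\eta\le(1+2B\eta)^MR^*.\tag{12}$$

Second, without boundedness, $H_j^\eta(t)\le H_j(t)+\min(\eta t,1)+\min(t,\eta)$. The right side belongs to the pair $(P_j,Q_j)$ enlarged by two new atoms with masses $(\eta,1)$ and $(1,\eta)$. In the product, the points with no new atom contribute $R^*$. On the other points, bound the minimum by the geometric mean. With $\rho_j=\int\sqrt{dP_j\,dQ_j}$, this gives

$$R_\eta\le R^*+\sqrt{ab}\,\Big[\prod_j(\rho_j+2\sqrt\eta)-\prod_j\rho_j\Big].\tag{13}$$

Consider the example of [1] with $M$ matchers: $P_j=N(0,\sigma^2)$, $Q_j=N(1,\sigma^2)$ and $a=b=1/2$. Here $\rho_j=\rho=e^{-1/(8\sigma^2)}$, and $R^*$ is of order $\rho^M/(1+\sqrt M/\sigma)$. By (13), $R_\eta\le(1+\varepsilon/3)R^*$ as soon as

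$$\sqrt\eta\le\frac{c\,\varepsilon\rho}{M(1+\sqrt M/\sigma)}.$$

Substituting these estimates in Theorem 1 gives bounds against the Bayes error itself.

**Theorem 2.** *Let the matchers be independent and let $0<\varepsilon\le1$.*

*(a) Suppose their likelihood ratios are nondecreasing and lie in $[1/B,B]$. For any $a,b>0$ and a suitable $k$ of order $\sqrt M/\varepsilon$, we have $E\,L(\hat\varphi)\le(1+\varepsilon)R^*$ whenever $n\ge CBM^{3/2}/\varepsilon^2$. For $n\ge k_0^3$ and $k=\lceil n^{1/3}\rceil$,*

$$E\,L(\hat\varphi)\le C\exp\big(CBMn^{-2/3}\big)R^*.$$

*(b) In the Gaussian example, with $M$ and $\varepsilon$ fixed and $\sigma\to0$, a training size $n=(1/R^*)^{2/M+o(1)}$ suffices for $E\,L(\hat\varphi)\le(1+\varepsilon)R^*$.*

The training size in part (b) falls below $1/R^*$ when $M\ge3$, in agreement with the suggestion in [1].

The benchmark $R_\eta$ shows the same threshold for every system. Consider a vector with $\lceil M/2\rceil$ scores equal to $+\infty$ and the others equal to $-\infty$. Whether a monotone rule accepts or rejects it, its degraded error is at least $\min(a,b)\,\eta^{\lceil M/2\rceil}$. For fixed costs, Theorem 1 can therefore give errors of smaller order than $1/n$ only with three or more matchers.

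## 5 Lower Bounds with Artificial Score Distributions

In this section $a=b=1$. An algorithm is any map, possibly randomized, from training sets to rules, which need not be monotone. We write TV for total variation distance and use the standard inequalities $\mathrm{TV}^2\le\mathrm{KL}/2$ and $\mathrm{KL}\le\chi^2$.

### 5.1 The Amount of Degradation

Take scores in $\{0,1\}$ with $Q_j(1)=1/2$ and $P_j(1)=1/2-\alpha_jh$. Here the $\alpha_j$ are independent uniform signs, $h=c_1/\sqrt n$ with $c_1\le1$, and $n\ge16M$.

Given the training set, the signs are independent, with means $\bar\alpha_j$. The conditional expected error of a rule is its error in the system with parameters $\bar\alpha_j$. This is at least $1$ minus the distance between the two classes of that system, hence at least $1-(2h^2\sum_j\bar\alpha_j^2)^{1/2}$. The quantity $E|\bar\alpha_j|$ is the distance between the training distributions for $\alpha_j=\pm1$. So $E\bar\alpha_j^2\le E|\bar\alpha_j|\le2\sqrt{2nh^2}\le3c_1$, and every algorithm has average error at least

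$$1-h\sqrt{6c_1M}.$$

Now let $\eta=h/4$, and let $N$ be the number of positive signs. After degradation, each of these $N$ matchers has a score of at least $1$ with probability $p=1/2-3h/4$ for impostors and $p+h/2$ for genuine users. For $N\ge1$, accept when at least $r=\lceil Np\rceil$ of them do. For $t\in[p,p+h/2]$ we have $|r-1-(N-1)t|\le1+\sqrt N$, so Stirling's formula gives

$$\frac d{dt}\Pr(\mathrm{Bin}(N,t)\ge r)=N\Pr(\mathrm{Bin}(N-1,t)=r-1)\ge c\sqrt N.$$

Hence $R_\eta\le1-ch\sqrt N$, which also holds for $N=0$. Since $E\sqrt N\ge\sqrt M/2$, the average of $R_\eta$ is at most $1-2c_2h\sqrt M$, for an absolute constant $c_2\le1$.

Choose $c_1=c_2^2/6$ and $n=\lfloor(c_1c_2/(2\varepsilon))^2M\rfloor$, which is at least $16M$ for small $\varepsilon$. The average error then exceeds the average of $R_\eta$ by at least $c_2h\sqrt M\ge2\varepsilon$. Also $R_\eta\le1$, $R_\eta$ is nondecreasing in $\eta$, and $h/4\ge c\sqrt M/(\varepsilon n)$. Some choice of signs therefore gives the next theorem.

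**Theorem 3.** *There is $c>0$ such that, for every $M$ and $0<\varepsilon<c$, some training size $n$ has the following property. Every algorithm has $E\,L>(1+\varepsilon)R_\eta$, with $\eta=c\sqrt M/(\varepsilon n)$, on some system of $M$ independent binary matchers.*

Thus, among guarantees valid for all $n$, the order $k\asymp\sqrt M/\varepsilon$ in Theorem 1 is optimal in both parameters.

### 5.2 The Training Size

Let $r=\lceil n^{1/3}\rceil$ and take scores in $\{\pm1,\dots,\pm r\}$. For parameters $\alpha_{ji}\in[0,1]$ put

$$y_j(\pm i)=\pm\frac{i+\alpha_{ji}}{4r},\qquad P_j(x)=\frac{1-y_j(x)}{2r},\qquad Q_j(x)=\frac{1+y_j(x)}{2r}.$$

The likelihood ratios are nondecreasing and lie in $[1/3,3]$, and $\rho_j=\rho(\alpha_j)=\frac1r\sum_i\sqrt{1-y_j(i)^2}$. The identity $\min(p,q)=\sqrt{pq}\,e^{-|\log(q/p)|/2}$ gives

$$R^*(\alpha)=\prod_j\rho(\alpha_j)\cdot Ee^{-|T|/2},$$

where $T$ is the log likelihood ratio under the probability measure proportional to $\sqrt{dP\,dQ}$.

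The variable $T$ is a sum of $M$ independent symmetric terms, each bounded by $\log3$ and of variance at least $c$. By the Berry–Esseen theorem, its distribution function is within $C/\sqrt M$ of the normal one with the same variance. So every unit interval has probability at most $C/\sqrt M$, and a sufficiently long fixed interval about zero has probability at least $c/\sqrt M$. Uniformly in $\alpha$,

$$\frac c{\sqrt M}\prod_j\rho(\alpha_j)\le R^*(\alpha)\le\frac C{\sqrt M}\prod_j\rho(\alpha_j).\tag{14}$$

Draw the $\alpha_{ji}$ independently and uniformly from $\{0,1\}$. The training likelihood factorizes, so they remain independent given the data. Let $\bar\alpha$ be their posterior mean. Since $P$ and $Q$ are affine in each $\alpha_j$, the conditional expected error of any algorithm is at least $R^*(\bar\alpha)$.

Changing one bit changes the law of one observation by $\chi^2$ distance at most $1/(8r^3)$. For all $2n$ observations we therefore have $\mathrm{KL}\le1/4$ and $\mathrm{TV}\le1/2$. Thus $E\min(\bar\alpha_{ji},1-\bar\alpha_{ji})\ge1/4$, and the expected posterior variance of each bit is at least $1/8$. The second derivative of $\sqrt{1-y^2}$ is at most $-1$, so

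$$E\rho(\bar\alpha_j)\ge E\rho(\alpha_j)+\frac1{256r^2}\ge\Big(1+\frac1{256r^2}\Big)E\rho(\alpha_j).$$

The factors in (14) are independent over $j$. Hence $E\,R^*(\bar\alpha)\ge c\,(1+1/(256r^2))^M\,E\,R^*(\alpha)$, which proves a converse to Theorem 2(a).

**Theorem 4.** *For all $M$ and $n$, every algorithm satisfies*

$$E\,L\ge c\exp\big(cMn^{-2/3}\big)R^*$$

*on some system of $M$ independent matchers with nondecreasing likelihood ratios in $[1/3,3]$.*

For fixed $B\ge3$ and any fixed factor greater than one, the training size needed to come within that factor of the Bayes error, on all systems of Theorem 2(a), is therefore $\Theta(M^{3/2})$.

### 5.3 Dependent Matchers

Take an independent system with two monotone Bayes rules that disagree at a point $\mathbf x^\circ$. This can be a point on the decision plane in the Gaussian example, or a tied vote of an even number of binary matchers that each err with probability $1/4$. Form two dependent systems by mixing an atom at $\mathbf x^\circ$, with weight $1/(2n)$, into $P$ or into $Q$. Each of them has a monotone rule with error at most $R^*$.

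In either system, with probability at least $1/2$ no training vector comes from the added component. The training set is then distributed as under $(P,Q)$. Under that distribution, a given algorithm makes one of the two decisions at $\mathbf x^\circ$ with probability at least $1/2$. That decision is wrong for the added atom in one of the two systems, where the expected error is consequently at least $1/(8n)$.

An algorithm that must also handle these dependent scores thus needs $n$ at least of order $1/R^*$ to stay within a constant factor of the Bayes error. For the binary matchers this is exponential in $M$, whereas $O(M^{3/2})$ samples suffice under independence.

## 6 Conclusion

Independence allows error bounds that are purely multiplicative. For arbitrary score distributions, the calibrated product rule competes with every monotone rule on a system degraded by mass of order $\sqrt M/(\varepsilon n)$, and this order cannot be improved uniformly in $n$. For bounded monotone likelihood ratios, independence reduces the worst-case training size for a constant factor from exponential in $M$ to order $M^{3/2}$.

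The constants in our proof are too large to guide the choice of $k$ on present data sets, where the simpler bound (5) is easier to use. We have also assumed independent training scores. Impostor scores obtained by comparing all pairs of enrolled users are dependent, and extending Lemma 1 to them remains open.
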